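# On Which Preference Domains Do Admissions Reforms Reduce Strategic Admissions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The admissions reforms in Chicago, England and China are known to shrink the set of schools that each student can reach by a profitable manipulation, provided that every preference profile is possible. We ask what remains true when all students draw their preferences from one given set of rankings, with the outside option placed anywhere and with misreports unrestricted. The sets can be compared for each preference of the student (*robustness*) or after pooling his preferences (*immunity*). All list extensions in Gale–Shapley, and all abolitions of first-preference-first, weakly improve robustness exactly when the domain satisfies a combinatorial condition that we call *gradedness*. On tier domains we determine every comparison between mechanisms built from a list cap and rank bands, and the two criteria agree. In particular, with more than $e$ schools, lengthening the rounds of the Chinese parallel mechanism from $e'$ to $e$ weakly improves immunity on every tier domain if and only if $e'$ divides $e$. On an arbitrary explicitly listed domain, comparing two list lengths in Gale–Shapley takes polynomial time for robustness but is coNP-hard for immunity.

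## 1. Introduction

Many admissions authorities have exchanged one manipulable mechanism for another. English districts abolished the first-preference-first rule, Chicago gave up the Boston mechanism and then lengthened its lists, and Chinese provinces adopted parallel mechanisms. Bonkoungou and Nesterov (2020) found a common rationale. Call a school *accessible* to a student if, at some preference profile, a profitable manipulation places him there. Each of these reforms weakly shrinks every student's set of accessible schools. In their terminology, the new mechanisms are more *immune to strategic admissions*.

Their leading illustration uses more information than their theorems do. In Chicago, they suppose that everyone prefers five elite schools to the others, and they conclude that lists of length six protect the elite schools completely. The theorems, in contrast, treat all profiles as possible. The proofs carry a manipulation from the new mechanism to the old one by letting other students rank their assigned schools first. When everyone prefers the elite schools, the resulting profile may be impossible.

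Does a reform still protect every student once something is known about preferences? We describe such knowledge by a *domain*, a set of rankings of the schools. Each student's true list is an initial segment of one of these rankings. A manipulating student may submit any list. The answer to our question can be negative even for tier preferences and a single entrance exam.

**Illustrative Example.** Everyone prefers colleges $a$ and $b$ to colleges $c$ and $d$. College $d$ has two seats and the others have one each. Students $1,\dots,6$ are ordered by score, with student 1 the best.

Consider the parallel mechanism with two choices per round. Student 4 is rejected by both $a$ and $b$ only if two better students take them. Nobody applies to $d$ before the second round, and by then at most one better student is left. Thus, whenever student 4 finds $d$ acceptable, truthful reporting gives him $d$ or something better.

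Now allow three choices per round. Let students 1–4 rank $a,b,c,d$, and let students 5 and 6 rank $a,b,d,c$. Students 5 and 6 fill $d$ in the first round, and student 4 remains unmatched. He would have obtained $d$ by listing it first. The longer round has made $d$ accessible to him. ◇

We give three main results. Besides immunity, we use *robustness* (Nesterov, Rospuskova and Rubtcova, 2024), which compares the accessible schools separately for each preference of the student.

First, we find the domains on which the English reforms work. An *upper set* of a school is the set of schools above it in some ranking of the domain. A domain is *graded* if, for each school, the inclusion-minimal upper sets all have the same size. Every list extension in Gale–Shapley weakly improves robustness if and only if the domain is graded. The same condition is necessary and sufficient for every abolition of first-preference-first to do so (Theorem 1). Tier domains and the single-peaked domain are graded, while a domain consisting of two league tables need not be. Under a common priority, as in the Chicago illustration, these reforms work on every domain (Proposition 2).

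Second, on tier domains we classify all comparisons between *band mechanisms*. This family contains the Gale–Shapley, first-preference-first, Boston and parallel mechanisms, with any list cap. Immunity and robustness give the same order (Theorem 2). For the parallel mechanisms, the classification turns the example above into a divisibility condition (Corollary 1).

Third, we show that immunity behaves much worse on arbitrary domains. Extending lists of length at least two can take all protection from one student and give none to anybody else (Proposition 3). Deciding whether a given extension weakly improves immunity on a given domain is coNP-hard (Theorem 3), although a simple test answers the same question for robustness (Proposition 1).

The closest earlier works are Bonkoungou and Nesterov (2020) and Nesterov, Rospuskova and Rubtcova (2024). The latter show that the known comparisons survive under robustness, which strengthens both immunity and the dominant-strategy criterion of Decerf and Van der Linden (2021). To our knowledge, these comparisons have been established for unrestricted preferences only, apart from Bonkoungou and Nesterov's discussion of serial dictatorship with tiers. The question of domains does not arise in the same way for the criteria of Pathak and Sönmez (2013) and Bonkoungou and Nesterov (2023). Those compare two mechanisms at the same profile, so their weak comparisons pass to every subdomain.

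Band mechanisms are capped versions of rules in the family studied by Ayoade and Pápai (2023). Divisibility of round lengths already appears in the *stability* comparison of Chen and Kesten (2017). The known incentive comparisons on the unrestricted domain do not need it.

Section 2 sets up the model and Section 3 examines the reforms. Section 4 studies immunity on arbitrary domains, and Section 5 concludes. Longer proofs are collected in the appendix.

## 2. Model

There is a set $S$ of $m\ge 2$ schools. An **environment** $(I,\succ,q)$ consists of a finite set $I$ of students and, for each school $s$, a strict priority order $\succ_s$ on $I$ and a capacity $q_s\ge1$. The set of students may vary with the environment.

The preference of student $i$ is a **list** $P_i$ of his acceptable schools, best first. Being unmatched, written $\emptyset$, comes directly after them. A **matching** $\mu:I\to S\cup\{\emptyset\}$ assigns at most $q_s$ students to each school $s$. These students are the **holders** of $s$, and $s$ is **full** if it has $q_s$ holders.

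### 2.1. Mechanisms

A **band mechanism** $\varphi$ is given by a **cap** $k\in\{1,\dots,m\}$ and, for each school $s$, a set of **breaks** $B_s\subseteq\{1,\dots,m-1\}$. Each submitted list is cut after position $k$. The breaks divide the positions into bands: a student who lists $s$ at position $p$ is in band $1+|B_s\cap[1,p)|$ at $s$. One applicant **beats** another at $s$ if he is in an earlier band, or if he is in the same band and has higher priority.

A matching is **$\varphi$-stable** at a profile of lists if:

- every matched student holds a school on his cut list;
- whenever a student prefers a school on his cut list to his assignment, that school is full and all its holders beat him there.

A student who violates the second condition **blocks** the matching. The outcome $\varphi(P)$ is the student-optimal $\varphi$-stable matching, which is computed by deferred acceptance.

*Gale–Shapley.* The mechanism $GS^k$ has cap $k$ and no breaks. Under a common priority it is the constrained serial dictatorship.

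*First-preference-first.* For $F\subseteq S$, the mechanism $FPF^k_F$ has cap $k$, all possible breaks at the schools in $F$, and no breaks elsewhere.

*Boston.* This is $\beta^k=FPF^k_S$.

*Chinese parallel.* The mechanism $Ch^{(e)}$ has cap $m$, and its breaks at every school are the multiples of $e$. To recover the usual description by rounds, process the proposals band by band. A later proposal never displaces a holder from an earlier band, so the assignments of each round are final. Note that $Ch^{(1)}=\beta^m$.

### 2.2. Domains

A **ranking** is a linear order of $S$, and a **domain** $D$ is a nonempty set of rankings. A list is **admissible** if it is an initial segment, possibly empty, of a ranking in $D$. The same domain applies to all students.

An **upper set** of school $t$ is the set of schools above $t$ in some ranking in $D$. Let $r(t)$ be the best position that $t$ takes in $D$, so that the smallest upper sets of $t$ have $r(t)-1$ elements.

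A **tier domain** is given by an ordered partition of $S$ into tiers. It consists of all rankings that put earlier tiers above later ones. The unrestricted domain is the case of a single tier.

## 3. Results

**Definition 1.** Fix a domain, an environment and a mechanism $\varphi$. For an admissible list $P_i$, let $A^\varphi(i,P_i)$ be the set of schools $s$ such that
$$s=\varphi_i(P_i',P_{-i})\ \mathrel{P_i}\ \varphi_i(P_i,P_{-i})$$
for some admissible lists $P_{-i}$ and some list $P'_i$, admissible or not. Let $A^\varphi(i)$ be the union of these sets over all admissible $P_i$.

**Definition 2.** Mechanism $\varphi$ is **at least as immune** as $\psi$ on $D$ if $A^\varphi(i)\subseteq A^\psi(i)$ for every environment and every student $i$. It is **at least as robust** as $\psi$ on $D$ if $A^\varphi(i,P_i)\subseteq A^\psi(i,P_i)$ for every environment, every $i$ and every admissible $P_i$.

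The robustness comparison implies the immunity comparison. On the unrestricted domain, these are the weak forms of the two criteria cited in the introduction.

### 3.1. Reforms and preference domains

#### In England and Wales

Most of the reforming districts replaced $FPF^k_F$ with $GS^k$. Newcastle and Surrey later lengthened their lists. One property of the domain governs both changes.

**Definition 3.** A domain is **graded** if, for each school, all inclusion-minimal upper sets have the same size. Equivalently, every upper set of each school $t$ contains an upper set of $t$ of size $r(t)-1$.

A domain is graded if each school is first in some ranking, as with single-peaked preferences. The domain of all rankings that respect a given partial order is also graded, because the predecessors of $t$ form its only minimal upper set. Tier domains are of this kind.

The domain $\{(y,t,x,x'),\,(x,x',t,y)\}$ is not graded, since $\{y\}$ and $\{x,x'\}$ are both minimal upper sets of $t$. It contains a graded domain and is contained in another. Additional knowledge of preferences can therefore destroy the property or restore it.

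**Theorem 1.** *For every domain $D$, the following are equivalent.*

1. *$D$ is graded.*
2. *For all $\ell\le k$, $GS^k$ is at least as robust on $D$ as every band mechanism with cap $\ell$.*
3. *For all $\ell<k$, $GS^k$ is at least as robust on $D$ as $GS^\ell$.*
4. *For all $k$ and all $F\subseteq S$, $GS^k$ is at least as robust on $D$ as $FPF^k_F$.*

The proof is in the appendix. The four-school domain above shows why gradedness matters. Suppose that student $i$ has the first ranking, and that his only rival at $t$ has top priority at $y$. If the rival also has the first ranking, he stops at $y$. If he has the second, lists of length two do not let him reach $t$. The short list thus protects $i$, and a third slot removes this protection.

The argument also gives a test for a single extension. We leave out $k=m$, since $GS^m$ is strategy-proof.

**Proposition 1.** *Let $\ell<k<m$. Then $GS^k$ is at least as robust as $GS^\ell$ on $D$ if and only if, for each school $t$ with $r(t)\le\ell$, every upper set of $t$ of size less than $k$ contains an upper set of $t$ of size less than $\ell$.*

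#### In Chicago

When all schools use the same priority, no assumption on the domain is needed.

**Proposition 2.** *Let $\psi$ be a band mechanism with cap $\ell\le k$. On every domain and in every environment with a common priority, $A^{GS^k}(i,P_i)\subseteq A^\psi(i,P_i)$ for every student $i$ and admissible list $P_i$.*

This covers both Chicago reforms, from $\beta^4$ to $GS^4$ and from $GS^4$ to $GS^6$.

#### In China

Theorem 1 and Proposition 2 concern reforms that end at a Gale–Shapley mechanism. We now allow breaks in the new mechanism too, and we consider tier domains.

In a tier domain, the **possible positions** of school $s$ are those occupied by its tier. They form an interval starting at $r(s)$. For a given band mechanism, call a possible position $p$ of $s$

- **exposed** if $B_s\cap[1,p)\ne\emptyset$;
- **late** if $B_s\cap[r(s),p)\neq\emptyset$.

An applicant at an exposed position can be overtaken by a manipulator who lists $s$ first. An applicant at a late position can be overtaken even by a truthful student of lower priority.

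**Theorem 2.** *Let $D$ be a tier domain, and let $\varphi$ and $\psi$ be band mechanisms with caps $k$ and $\ell$. The following are equivalent.*

1. *$\varphi$ is at least as robust as $\psi$ on $D$.*
2. *$\varphi$ is at least as immune as $\psi$ on $D$.*
3. *We have $k\ge\ell$. Moreover, for each school and each of its possible positions $p\le\ell$, if $p$ is exposed under $\varphi$ then it is exposed under $\psi$, and if $p$ is late under $\varphi$ then it is late under $\psi$.*

*If (3) fails, the inclusion required by (2) fails in an environment with a common priority.*

The proof is in the appendix. On the unrestricted domain, late and exposed positions coincide, so only the cap and the first break of each school matter. This recovers the inclusions in Theorems 1–3 of Bonkoungou and Nesterov (2020). Theorem 2 also covers partial reforms: on any tier domain, removing some schools from $F$ is a weak improvement.

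With several tiers, later breaks matter as well. Say that an integer $c$ **splits** a tier if the tier occupies both positions $c$ and $c+1$.

**Corollary 1.** *Let $e'<e<m$.*

1. *On a given tier domain, $Ch^{(e)}$ is at least as immune as $Ch^{(e')}$ if and only if every tier split by a multiple $c$ of $e$ is also split by a multiple $c'\le c$ of $e'$.*
2. *This holds on every tier domain if and only if $e'$ divides $e$.*

*The same statements hold for robustness.*

*Proof.* The caps are equal, and a position exposed under $Ch^{(e)}$ exceeds $e$ and hence $e'$. What remains of Theorem 2(3) is the condition on late positions, which is the condition in (1). If $e'$ divides $e$, take $c'=c$. Otherwise the condition fails whenever some tier occupies exactly the positions $e$ and $e+1$. ∎

The move from Boston to a parallel mechanism is thus justified on every tier domain. A move from three to four choices per round is not, once there are five schools. The conclusion for Boston does not extend to all graded domains.

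**Example 1.** Let $D=\{(u,w,t,v),\,(v,u,w,t)\}$. Each school has exactly one minimal upper set, so $D$ is graded. Each school has one seat. The students are $i,h,f_u,f_v,f_w$, and the priorities begin as follows.

| $\succ_u$ | $\succ_v$ | $\succ_w$ | $\succ_t$ |
|---|---|---|---|
| $f_u$ | $i$ | $h$ | $h$ |
| ⋮ | $f_v$ | $f_w$ | $i$ |

Let $f_u$, $f_v$ and $f_w$ list $(u)$, $(v)$ and $(u,w)$. Let $h$ list $(v,u,w,t)$ and let $i$ list $(u,w,t)$. Under $Ch^{(2)}$, the first round gives $u,v,w$ to $f_u,f_v,f_w$, and the second gives $t$ to $h$. Student $i$ is unmatched, but he would obtain $t$ by listing it first.

Under $Ch^{(1)}$, school $t$ is not accessible to $i$. With the second ranking he obtains $v$. With the first he reaches $t$, if at all, in round 3, the earliest possible. Only $h$ could beat him there, and only by using the first ranking. But then $h$ would have applied to $w$ in round 2, again the earliest possible, and been admitted. ◇

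## 4. Immunity on Arbitrary Domains

Gradedness is sufficient for the immunity versions of the comparisons in Theorem 1. Since immunity pools a student's preferences, one might hope that they hold without it. In fact they can be reversed.

**Proposition 3.** *For each $k\ge3$ there are a set of schools, a domain of six rankings and an environment with unit capacities such that:*

- *$A^{GS^k}(j)=S$ for every student $j$;*
- *one student $i$ has $A^{\beta^k}(i)=\emptyset$, and $A^{GS^\ell}(i)=\emptyset$ for all $2\le\ell<k$.*

In this environment, moving to $GS^k$ protects nobody from anything, and student $i$ loses complete protection.

Could another condition do for immunity what Proposition 1 does for robustness? Each school has at most $|D|$ upper sets, so the condition in Proposition 1 can be checked in polynomial time. Unless $\mathrm P=\mathrm{NP}$, immunity has no such test.

**Theorem 3.** *Given $S$, an explicitly listed domain $D$ and an integer $k$ with $4<k<m$, it is coNP-hard to decide whether $GS^k$ is at least as immune as $GS^4$ on $D$.*

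Both proofs are in the appendix. The hardness comes from pairs of schools. Priorities can be chosen so that a short list keeps a student's rivals away from either school of a pair. They cannot achieve this at both schools, because the rivals can then exchange roles. The choice of priorities therefore acts as a truth assignment.

## 5. Conclusion

The immunity rationale depends on preferences to different degrees in the three cases. Moving to serial dictatorship with a weakly longer list is justified on every domain. With arbitrary priorities, the English reforms are all justified, preference by preference, exactly on graded domains. For parallel mechanisms on tier domains, what matters is where the rounds end relative to the tiers. An authority that knows the tiers can check Theorem 2(3) directly. If it does not know them, it can safely merge existing rounds.

Our results assume a domain common to all students, with lists allowed to stop anywhere. Domains that depend on where a student lives would need a separate analysis. We have also not characterized the domains on which $GS^k$ is at least as robust as the Boston mechanism alone. Theorem 1 shows that they include all graded domains.

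## Appendix: Proofs

We use two standard facts about strict preferences and priorities. Deferred acceptance finds the student-optimal stable matching, whatever the order of proposals (Gale and Shapley, 1962; Dubins and Freedman, 1981). By the *rural hospitals theorem*, the same students are matched in all stable matchings (Roth, 1986). At any fixed profile both facts apply to $\varphi$-stability, with "beats" as the priority order.

Let $s$ be on the admissible list $P_i$. A **$\varphi$-witness** for $(i,P_i,s)$ is a profile $Q$ of admissible lists together with a matching $\mu$ that is $\varphi$-stable at $Q$, such that:

- **(W1)** $Q_i$ is $P_i$ ended at $s$, and $\mu(i)=\emptyset$;
- **(W2)** for $j\neq i$, the list $Q_j$ ends at $\mu(j)$, and it is empty if $j$ is unmatched;
- **(W3)** $s$ has a vacant seat, or a holder with lower priority than $i$, or a holder outside its first band.

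In all constructions below, students who are not mentioned are unmatched and have empty lists.

The first lemma adapts the method of Bonkoungou and Nesterov (2020) to admissible lists. The reduction to reports of a single school is standard (Roth, 1982; see Pápai, 2026, for a general treatment).

**Lemma 1.** *Let $\varphi$ be a band mechanism with cap $k$, and let $s$ be at position $p$ of the admissible list $P_i$.*

*(a) We have $s\in A^\varphi(i,P_i)$ if and only if there is a $\varphi$-witness for $(i,P_i,s)$.*

*(b) If there is such a witness, then $p>k$ or $B_s\cap[1,p)\ne\emptyset$.*

*Proof.* (a) Let $Q_i$ be $P_i$ ended at $s$, and fix $P_{-i}$. Deferred acceptance runs identically for $P_i$ and $Q_i$ until $i$ has been rejected by every school on the cut list of $Q_i$. Hence $i$ prefers $s$ to $\varphi_i(P)$ if and only if $\varphi_i(Q_i,P_{-i})=\emptyset$.

Suppose that $P'_i$ is a profitable manipulation giving $s$ against $P_{-i}$. Then $\mu=\varphi(Q_i,P_{-i})$ leaves $i$ unmatched. The matching $\varphi(P'_i,P_{-i})$ remains $\varphi$-stable when $i$ reports $(s)$, because his band at $s$ can only improve. If (W3) failed, $\mu$ would also be $\varphi$-stable when $i$ reports $(s)$, contradicting the rural hospitals theorem. So (W3) holds. Shortening the other lists to satisfy (W2) preserves admissibility, stability and (W3).

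Conversely, let $(Q,\mu)$ be a witness. By the rural hospitals theorem, $\varphi_i(Q)=\emptyset$, so $i$ prefers $s$ to $\varphi_i(P_i,Q_{-i})$. Let $i$ report $(s)$, and seat him at $s$. If $s$ was full, unmatch the holder $j$ whom all the other holders beat. By (W3), $i$ beats $j$, and therefore beats everyone whom $j$ beats at $s$. By (W2), $j$ lists nothing after $s$. The resulting matching is thus $\varphi$-stable. By the rural hospitals theorem, the report $(s)$ gives $i$ school $s$.

(b) Otherwise $s$ is on the cut list of $i$, in the first band. By stability, $s$ is full of first-band students with higher priority than $i$. This contradicts (W3). ∎

**Lemma 2.** *Let $r(t)\le\ell<k<m$. Suppose that $X$ is an upper set of $t$ with $|X|<k$ that contains no upper set of $t$ of size less than $\ell$. Then $GS^k$ is neither at least as robust as $GS^\ell$ nor at least as robust as $FPF^k_{\{t\}}$ on $D$.*

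*Proof.* Let $R\in D$ put $t$ at position $r(t)$, and let $R'\in D$ give $t$ the upper set $X$. Let $T$ be the set of the first $k$ schools of $R$, and let $s$ be the next school in $R$. Put $V=(T\cup X)\setminus\{t\}$.

Every school has one seat. The students are $i$, $a$, and one student $f_u$ for each $u\in V$. The priorities begin as follows and are otherwise arbitrary.

- At $t$, student $a$ is first and $i$ is second.
- At $u\in X$, student $f_u$ is first, except that $i$ is first and $f_u$ second if $u=s$.
- At $u\notin X\cup\{t\}$, student $a$ is first, followed by $f_u$ if $u\in V$.

Let $i$ list $R$ up to $s$. Let $a$ list $R'$ up to $t$ and hold $t$. Let each $f_u$ hold $u$, listing $R$ up to $u$ if $u\in T$, and $R'$ up to $u$ otherwise.

All cut lists lie in $T\cup X$, and all these schools are full. No student has on his cut list a school at which he outranks the holder. The matching is therefore $GS^k$-stable. School $s$ is either empty or held by $f_s$, who is below $i$. By Lemma 1, $s\in A^{GS^k}(i,R)$.

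Now suppose that $(i,R,s)$ has a witness under $GS^\ell$ or under $FPF^k_{\{t\}}$. Student $i$ has $t$ on his cut list at the earliest possible position, so the holder of $t$ must be $a$. Under $GS^\ell$, student $a$ lists $t$ within the first $\ell$ positions. Under $FPF^k_{\{t\}}$, he must list it at position $r(t)\le\ell$ in order to beat $i$.

In both cases, the schools that $a$ lists before $t$ form an upper set of size less than $\ell$. One of them therefore lies outside $X$. That school has no breaks and ranks $a$ first, so $a$ blocks, a contradiction. ∎

### Proof of Theorem 1

*(1) implies (2).* Let $\psi$ have cap $\ell\le k$, and let $(Q,\mu)$ be a $GS^k$-witness for $(i,P_i,s)$. Put $W=\{t:r(t)\le\ell\}$. Let $\mu'$ keep the holders of the schools in $W$ and leave everyone else unmatched.

If $\mu'(j)=t$, gradedness provides an admissible list $Q'_j$ of length $r(t)$ that ends at $t$ and uses only schools on $Q_j$. Put $Q'_i=Q_i$.

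Suppose that a student $h$ has $u$ on his new cut list and prefers it to $\mu'(h)$. Then $u$ appears within the first $\ell$ positions, so $u\in W$. Student $h$ also had $u$ on his old cut list and preferred it to $\mu(h)$. Hence $u$ is full, and all its holders have higher priority than $h$. They now list $u$ at position $r(u)$, so their band is no later than that of $h$. They therefore beat him under $\psi$, and $\mu'$ is $\psi$-stable at $Q'$.

If $s\notin W$, then $s$ is empty at $\mu'$. If $s\in W$, it keeps its holders. Since $GS^k$ has only one band, $s$ then has a vacancy or a holder below $i$. In both cases $(Q',\mu')$ is a $\psi$-witness.

*(2) implies (3) and (4).* These are special cases.

*Each of (3) and (4) implies (1).* Suppose that $D$ is not graded. Then some school $t$ has a minimal upper set $X$ with $|X|\ge r(t)$. By minimality, an upper set of size $r(t)-1$ is not contained in $X$. Thus some school other than $t$ lies outside $X$, and $|X|\le m-2$. Lemma 2, with $\ell=|X|$ and $k=|X|+1$, shows that both (3) and (4) fail. ∎

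### Proof of Proposition 1

Necessity is Lemma 2. For sufficiency, repeat the proof that (1) implies (2) with $\psi=GS^\ell$. The hypothesis gives each holder $j$ of a school $t\in W$ an admissible list of length at most $\ell$ that ends at $t$ and uses only schools on $Q_j$. The exact length $r(t)$ was needed only to compare bands, and $GS^\ell$ has a single band. ∎

### Proof of Proposition 2

Take a $GS^k$-witness for $(i,P_i,s)$. By Lemma 1(b), $s$ comes after position $k$. The first $\ell$ schools $t_1,\dots,t_\ell$ of $P_i$ are full of students above $i$.

Reassign these students in priority order, filling $t_1$ first, then $t_2$, and so on. Give each of them the list $P_i$ ended at his new school. All applicants to a school now list it at the same position, so bands play no role and the matching is $\psi$-stable. School $s$ is empty. This is a $\psi$-witness. ∎

### Proof of Theorem 2

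Statement (1) implies (2) by taking unions.

*(3) implies (1).* Let $(Q,\mu)$ be a $\varphi$-witness for $(i,P_i,s)$, with $s$ at position $p$. Let $W$ consist of the schools $t$ with $r(t)\le\min(p,\ell)$, except that we leave out $s$ if $p>\ell$. No school in $W$ belongs to a later tier than $s$.

Let $\mu'$ keep the holders of the schools in $W$ and leave everyone else unmatched. If $\mu'(j)=t$, let $Q'_j$ consist of the first $r(t)-1$ entries of $Q_j$ followed by $t$. Those entries are exactly the schools of the earlier tiers, so $Q'_j$ is admissible. Put $Q'_i=Q_i$.

**Step 1: $\mu'$ is $\psi$-stable at $Q'$.** Suppose that $h$ lists $u$ at position $p'\le\ell$ in $Q'_h$ and prefers it to $\mu'(h)$. We first check that $u\in W$. If $h\ne i$, then $u$ is in an earlier tier than $\mu'(h)\in W$, and so $u\neq s$ and $u\in W$. If $h=i$, then $p'\le\min(p,\ell)$, and $u=s$ is possible only when $p\le\ell$.

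In $Q_h$, school $u$ had the same position $p'\le k$ and was preferred to $\mu(h)$. So $u$ is full, and its holders beat $h$ under $\varphi$ at $Q$. They now list $u$ at position $r(u)$.

If $p'$ is late under $\psi$, they beat $h$ because they are in an earlier band. Otherwise, by (3), $p'$ is not late under $\varphi$ either. Then no admissible list puts $u$ in an earlier $\varphi$-band than position $p'$ does, so all holders have higher priority than $h$. Their $\psi$-band is no later than his, and again they beat him.

**Step 2: condition (W3) can be met.** If $p>\ell$, then $s$ is empty and we have a witness.

Let $p\le\ell$. Then $s$ is full. By Lemma 1(b), $p$ is exposed under $\varphi$, and hence under $\psi$. If some holder of $s$ is below $i$, or if $r(s)$ is exposed under $\psi$, then $(Q',\mu')$ is a witness.

In the remaining case, all holders of $s$ are above $i$, and the first $\psi$-break $c$ of $s$ satisfies $r(s)\le c<p$. By (W3) for $\varphi$, some holder $j$ lists $s$ in $Q_j$ at a position $p_j$ that is exposed under $\varphi$. We have $c<p_j$. This follows from (3) if $p_j\le\ell$, and from $c<p\le\ell$ otherwise.

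Replace $Q'_j$ by the first $c$ entries of $Q_j$ followed by $s$. This list is admissible and has length $c+1\le\ell$. Its first $c$ schools lie in $W\setminus\{s\}$ and keep their positions from $Q_j$. The argument of Step 1 therefore shows that $j$ does not block with them.

The only student who prefers $s$ to his assignment is $i$. Student $j$ still beats him, because $c+1\le p$ and $j\succ_s i$. So $\mu'$ remains $\psi$-stable. Student $j$ is now outside the first $\psi$-band at $s$, which gives (W3).

*(2) implies (3).* Suppose that (3) fails. Then there are a school $s$ and a possible position $p\le\ell$ of $s$ such that one of the following holds.

- **Case A:** $p=k+1$.
- **Case B:** $k\ge\ell$, and $p$ is late under $\varphi$ but not under $\psi$.
- **Case C:** $k\ge\ell$, and $p$ is exposed under $\varphi$ but not under $\psi$.

Fix an admissible list $P_i=(t_1,\dots,t_{p-1},s)$. The students are $1,\dots,2p$, in this common priority order. Schools $t_1,\dots,t_{p-1}$ have one seat each, and every school not on $P_i$ has $2p$ seats. We choose $i$ and $q_s$ separately in each case. In the $\varphi$-witnesses below, each student $j<p$ lists $(t_1,\dots,t_j)$ and holds $t_j$.

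Consider any $\psi$-witness for $i$ and $s$, with any admissible list for $i$. Every school on his cut list is full. A school with $2p$ seats cannot be full while $i$ is unmatched, so his cut list lies in $\{t_1,\dots,t_{p-1},s\}$. Since $\ell\ge p$, he lists $s$ at some position $p'\le p$, and $s$ is full.

**Case A.** Let $i=p$ and $q_s=2p$. Leaving $s$ empty gives a $\varphi$-witness. There is no $\psi$-witness, because $s$ cannot be full.

**Case B.** Let $i=p$ and $q_s=p$. Let students $p+1,\dots,2p$ list $(t_1,\dots,t_{r(s)-1},s)$ and hold $s$. They beat $i$ there because $p$ is late under $\varphi$, and they are below him in priority. This is a $\varphi$-witness. Under $\psi$, position $p'$ is not late, so all $p$ holders of $s$ would have to be above $i$. Only $p-1$ students are.

**Case C.** Let $i=p+1$ and $q_s=1$. Let student $p$ list $P_i$ and hold $s$. He is outside the first $\varphi$-band, so this is a $\varphi$-witness. Under $\psi$, position $p'$ is within the cap and is not exposed. By Lemma 1(b), there is no $\psi$-witness.

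In each case $s\in A^\varphi(i)\setminus A^\psi(i)$, in an environment with a common priority. ∎

### Proof of Proposition 3

Take three disjoint copies of the following block. Its schools are $y,t,u_3,\dots,u_k,x_1,\dots,x_{k-1}$. Its students are $a$ and one student $f_v$ for each school $v\ne t$ of the block. It contributes two rankings, which begin
$$(y,t,u_3,\dots,u_k)\qquad\text{and}\qquad(x_1,\dots,x_{k-1},t)$$
and continue arbitrarily. One further student $i$ belongs to no block.

Within each block, the priority begins with $a,f_y$ at $y$, with $a,i$ at $t$, and with $i,f_{x_1}$ at $x_1$. At every other school $v$ it begins with $f_v$.

Given a student $j$ and a school $s$, choose a block containing neither. In this block, let $a$ hold $t$ and list the second ranking up to $t$. Let each $f_v$ hold $v$ and list, up to $v$, the displayed sequence that contains $v$. Let $j$ list the first ranking up to $s$.

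All schools of the block are full, and nobody has on his cut list a school at which he outranks the holder. School $s$ is empty. This is a $GS^k$-witness, and so $A^{GS^k}(j)=S$.

Now suppose that $i$ has a witness under $\beta^k$, or under $GS^\ell$ with $2\le\ell<k$. His list cannot begin with a school $x_1$, where he has top priority. By Lemma 1(b), it cannot consist of a school $y$ alone. It therefore begins with $(y,t)$ in some block.

Since $r(t)=2$, the holder of $t$ is the student $a$ of this block. He lists $t$ at position 2 under $\beta^k$, and at a position no later than $\ell$ under $GS^\ell$. In both cases the position is less than $k$, so his list is $(y,t)$. But he has top priority at $y$, so he blocks, a contradiction. ∎

### Proof of Theorem 3

Satisfiability is NP-complete for conjunctions of clauses that each contain three literals of distinct variables (Garey and Johnson, 1979). Take such a formula with $n\ge3$ variables and at least one clause. Put $k=2n+1$, and write $\bar t$ for the negation of a literal $t$.

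The schools are the $2n$ literals, a school $x_t$ for each literal $t$, and $g,d_1,d_2,d_3,z_1,\dots,z_k$. Write $d$ for the sequence $d_1,d_2,d_3$ and $z$ for $z_1,\dots,z_k$. The rankings in $D$ begin as follows and continue arbitrarily.

| Type | Beginning | One ranking for |
|---|---|---|
| 1 | $g$, the three literals of the clause, all other literals | each clause |
| 2 | $x_t,\ d,\ t,\ z$ | each literal $t$ |
| 3 | $x_t,\ \bar t,\ t,\ d,\ z$ | each literal $t$ |
| 4 | $g,\ t,\ d,\ z$ | each literal $t$ |
| 5 | $g,\ d,\ z$ | the whole domain |

Each displayed beginning has at least $k$ entries, and the construction has polynomial size. We show that $GS^k$ is at least as immune as $GS^4$ on $D$ if and only if the formula is unsatisfiable.

**Part 1: the formula is satisfiable.** Let $\Lambda$ be the set of true literals in a satisfying assignment. School $g$ has $n$ seats and all other schools have one. The students are $i$, a student $a_t$ for each $t\in\Lambda$, and one *resident* for each seat of the following schools: $g$, $d_1$, $d_2$, $d_3$, and $\bar t$ and $x_t$ for $t\in\Lambda$. For $t\in\Lambda$, the priorities begin as below. They are otherwise arbitrary.

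| School | Beginning of the priority order |
|---|---|
| $t$ | $a_t$, then $i$ |
| $\bar t$ | $a_t$, then its resident |
| $x_{\bar t}$ | $a_t$ |
| $g$ | the $n$ students $a_t$, then its residents |
| $d_1$ | $i$, then its resident |
| $x_t$, $d_2$, $d_3$ | its resident |

Let each $a_t$ list $(x_t,d,t)$ and hold $t$. Let each resident hold his school, with the list $(g)$, $(x_t)$, $(g,\bar t)$ or $(g,d_1,\dots,d_b)$ that ends there. Let $i$ list a ranking of type 1 up to $z_1$.

Every school on a list cut after position $k$ is full, and no student who prefers it to his assignment outranks any of its holders. School $z_1$ is empty. Thus $z_1\in A^{GS^k}(i)$.

Suppose that $i$ has a $GS^4$-witness for some school. By Lemma 1(b), his cut list has four entries. For types 2–5 it contains $d_1$, where he is first, so he blocks.

For type 1 it contains some $t\in\Lambda$. Then $a_t$ holds $t$ and lists it within the first four positions. By the table of rankings, he lists one of $g$, $\bar t$ and $x_{\bar t}$ before $t$. None of these schools can be filled with students above him, so he blocks. Hence $A^{GS^4}(i)=\emptyset$, and the immunity comparison fails.

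**Part 2: the formula is unsatisfiable.** Take any environment and any $GS^k$-witness $(Q,\mu)$ for a student $i$ and a school $s$. Call a school *sealed* if it is full and all its holders are above $i$. By Lemma 1(b), the cut list of $i$ is a set $T$ of $k$ sealed schools, and $s\notin T$. We construct a $GS^4$-witness for $i$ and $s$, possibly with a different ranking for $i$.

Call $g$ and the schools $x_t$ *entry schools*. Every ranking starts with an entry school and has no other among its first $k$ positions. We keep all holders of entry schools, with their lists of length one.

For any other matched student $j$, and for $j=i$, let $o(j)$ be the first school on $Q_j$. This school is full of students above $j$. The new list of $j$, if nonempty, will also begin with $o(j)$, so he will not block there.

In both cases below, $s$ will either keep its holders or become empty. Condition (W3) is therefore preserved.

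*Case 1: the ranking of $i$ has type 2, 3, 4 or 5.* Since $k\ge7$, the set $T$ contains $o(i),d_1,d_2,d_3$. Keep the holders of $d_1,d_2,d_3$, and give each holder $j$ of $d_b$ the list $(o(j),d_1,\dots,d_b)$. This list is admissible by type 2 or type 5. It uses only schools on $Q_j$, so $j$ does not block.

Give $i$ the ranking that begins with $(o(i),d)$, ended at $s$. Its first four schools are sealed, so this is a $GS^4$-witness.

*Case 2: the ranking of $i$ has type 1.* Now $T$ consists of $g$ and all the literals.

Call a holder $j$ of a literal $t$ *direct* if $o(j)\in\{g,x_{\bar t}\}$. For such a student, the list $(o(j),t)$ is admissible. Let $J_t$ be the set of the other holders of $t$. They have $o(j)=x_t$, and both $(x_t,\bar t)$ and $(x_t,\bar t,t)$ are admissible. Put
$$H_t=\{j\in J_t: j\succ_{\bar t} i\}.$$

We treat each variable separately. Name its literals $t$ and $\bar t$ so that $|H_{\bar t}|\ge|H_t|$. We rearrange the holders of these two schools so that all their lists have length at most three, none of them blocks, and $t$ is sealed.

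Suppose first that $|H_{\bar t}|\ge|J_t|$. Fill $t$ with its direct holders and $|J_t|$ members of $H_{\bar t}$, each with the list $(o(j),t)$. Leave $\bar t$ empty. Then $t$ is sealed and none of these students blocks.

Suppose instead that $|H_{\bar t}|<|J_t|$. Let $K$ consist of the $|H_{\bar t}|$ members of $J_t$ who are highest under $\succ_{\bar t}$. Then $K\supseteq H_t$. Move $K$ to $\bar t$ and move $H_{\bar t}$ to $t$. Both schools remain full, and $t$ remains sealed. Assign lists as follows.

- Moved students and direct holders list their entry school and then the school they now hold.
- Members of $J_{\bar t}\setminus H_{\bar t}$ stay at $\bar t$ and list $(x_{\bar t},t,\bar t)$. They are below $i$ at the sealed school $t$, so they do not block.
- Members of $J_t\setminus K$ stay at $t$ and list $(x_t,\bar t,t)$. At $\bar t$ they are below all members of $K$. They are also below $i$ there, and hence below all original holders of $\bar t$. So they do not block.

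We have now chosen one sealed literal for each variable. Consider the truth assignment that makes the chosen literals false. Since the formula is unsatisfiable, some clause consists of chosen literals only. Give $i$ the ranking of this clause, ended at $s$. Its first four schools are $g$ and three chosen literals, and all four are sealed. This is a $GS^4$-witness.

Thus $A^{GS^k}(i)\subseteq A^{GS^4}(i)$ for every student in every environment. ∎
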